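# Fast Adversarial Training with Limited Memory: The Optimal Tradeoff for Every Gradient-Norm Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast adversarial training methods such as ATTA and ATAS replace a multi-step attack by one step from the perturbation of the previous epoch. They save time by storing one perturbation per training instance, which is impractical for large datasets. We determine how much time any given amount of memory can save in the Lipschitz convex–concave model. For every profile of instance-wise input gradient norms, and every memory budget that holds polylogarithmically many models and inputs, we give the optimal number of gradient evaluations in high dimension. The bounds match up to logarithmic factors in time and memory and a constant factor in accuracy. For $n\le\delta^{-2}$ instances of dimension $d$ with unit gradient bounds, accuracy $\delta$ costs $\tilde\Theta(n/\delta^2)$ evaluations if all perturbations fit in memory. It costs $\tilde\Theta(\sqrt n/\delta^3)$ once the memory falls below a constant number of bits per coordinate of the dataset. The lower bounds hold for all randomized algorithms. They are attained by a new method, *Adversarial Training with Checkpoint Replay (ATCR)*, which stores the perturbations of the instances with the largest gradient norms and rebuilds the others from logarithmically many averaged models.

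## 1 Introduction

Adversarial training (AT) [1] solves

$$
\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\max_{x\in\mathcal X}\ell_i(\theta,x). \tag{1}
$$

Here $\theta\in\mathbb R^p$ is the model, $\mathcal X\subset\mathbb R^d$ is an $L_\infty$ ball, and $\ell_i(\theta,x)$ is the loss of instance $i$ under perturbation $x$. Standard AT attacks an instance from scratch whenever it is drawn, so its cost is the cost of training multiplied by the cost of an attack.

ATTA [2] avoids this product by carrying each perturbation over to the next epoch. ATAS, due to Huang et al. [3], adds a step size adapted to each instance's input gradient norm, and analyzes the method for convex–concave losses. Both methods store $nd$ numbers. To train on ImageNet, Huang et al. had to shrink the stored perturbations from $224\times224$ to $32\times32$, and later comparisons report memory as a main obstacle for this family of methods [4, 5].

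This raises three questions. Can the speed of warm starts be obtained with compressed perturbations, or with none? If not, what is the fastest method for a given memory? And how should time and memory be divided among instances with different gradient norms?

We answer all three in the Lipschitz convex–concave model. Table 1 shows the simplest case.

**Table 1.** Gradient evaluations for accuracy $\delta$, with unit gradient bounds and $2\le n\le\delta^{-2}$. The lower bounds require polynomially large dimensions. The first two rows follow from standard arguments [6].

| Method | Memory in bits | Evaluations |
|---|---|---|
| Multi-step AT | $\tilde O(p+d)$ | $O(\delta^{-4})$ |
| Single step with warm starts | $\tilde O(p+nd)$ | $O(n\delta^{-2})$ |
| ATCR with no stored table (this work) | $\tilde O(p+d)$ | $\tilde O(\sqrt n\,\delta^{-3})$ |
| Any algorithm (this work) | at most $nd/512$ | $\Omega(\sqrt n\,\delta^{-3})$ |
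| Any algorithm (this work) | unlimited | $\Omega(n\delta^{-2})$ |

The paper makes three contributions.

1. We prove a polynomial time–memory separation for convex–concave AT. It covers every way of encoding the perturbations.
2. We give an algorithm that is polynomially faster than multi-step AT without keeping any state per instance.
3. We match the two bounds for every gradient-norm profile and memory budget, through the explicit formula (3).

## 2 Background and Related Work

### 2.1 Fast Adversarial Training

Single-step methods start the attack at a random point [7] or at a stored perturbation [2, 3]. The analysis in [3] compares upper bounds for two warm-started methods and does not account for memory. Wang and Yang [8] prove upper and lower bounds of order $n/\delta^2$ for a related compositional problem with one dual block per instance. Their lower bound uses a noisy oracle and a span restriction on the algorithm. Our oracle is exact, and we make no span restriction.

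### 2.2 Memory and Oracle Complexity

Woodworth and Srebro [9] asked how memory affects the oracle complexity of convex optimization. Marsden et al. [10] proved the first tradeoff, and it was strengthened in [11, 12, 13]. Menart, Nikolov and Shamir [13] also obtain a sharp transition for deterministic algorithms. These results concern one convex function at high accuracy, and leave polynomial gaps to the known upper bounds. In the high-dimensional regime studied here, a single convex function has no such tradeoff, because gradient descent is optimal.

Our lower bound uses the memory model of [10] and its idea of a barrier that must be relearned before each advance along a chain. Splitting a chain among the summands comes from [14, 15], and [15] shows that nonsmooth finite sums need $\Omega(\sqrt n/\delta)$ component accesses when $n\lesssim\delta^{-2}$. What is new is a construction that charges a full attack for each such access.

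Our algorithm uses dual averaging [16], an extragradient step [17], a control variate as in SVRG [18], and inexact local proximal steps as in communication sliding [19]. Trading recomputation for logarithmically many checkpoints is classical in automatic differentiation [20]. Our checkpoints are averages and do not reproduce the past exactly. Lemma 4.2 shows that they suffice.

## 3 Motivation

This section explains the formula informally. Rescale so that $\Theta$ is the Euclidean unit ball, $\mathcal X=[-d^{-1/2},d^{-1/2}]^d$, and parameter gradients have norm at most $1$. Let $G_1\ge\dots\ge G_n>0$ bound the input gradient norms, and let $0<\delta\le1/2$.

**The cost of an instance.** The first $k$ instances carry weight $k/n$, so their average loss matters to accuracy $n\delta/k$. Put

$$
r_k=\frac{k}{n\delta},\qquad E_k=\frac{r_k^2}{k},\qquad J_k=r_k^2G_k^2. \tag{2}
$$

At that accuracy, SGD needs $E_k$ epochs over these instances, and an attack on instance $k$ needs $J_k$ steps. Multi-step AT therefore pays $E_kJ_k$ for instance $k$. With a warm start, the attack is paid for at most once. We show that without one it must be paid for $\sqrt{E_k}$ times when $E_k\ge1$. With room for $m$ perturbations, this gives

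$$
\Gamma(m)=\delta^{-2}+\sum_{\delta n\le k\le n}\Gamma_k(m),\qquad
\Gamma_k(m)=\begin{cases}J_k\min\{E_k,1\},&k\le m,\\ J_k\min\{E_k,\sqrt{E_k}\},&k>m.\end{cases} \tag{3}
$$

Instances with $k<\delta n$ can be ignored, since together they affect the optimality gap by at most $2\delta$.

**Why the lower bound needs a new chain.** A short attack already approximates $f_i$ everywhere. Information that requires a full attack must therefore be hidden in a uniformly small change of $f_i$. Moreover, an algorithm that remembers half of the perturbations must not be able to advance using those instances alone. Appendix A.4 constructs a chain with both properties.

**Why restarting the attack is wasteful.** Accelerated methods visit each instance less often, but they accumulate the errors of inexact attacks. We instead rebuild each attack along a binary tree of averaged models, so errors accumulate only along a path of logarithmic length.

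## 4 Algorithms

**Proximal attacks.** We pair a perturbation $x$ with a vector $y\in\mathbb R^p$ that serves as the instance's parameter gradient. For $u=(y,x)\in\mathbb R^p\times\mathcal X$ and $z\in\Theta$, define

$$
\Psi_i(z;u)=\min_{\theta\in\Theta}\big[\ell_i(\theta,x)+\langle y,z-\theta\rangle\big],\qquad
V_i(z;u_0,\tau)=\max_u\Big[\Psi_i(z;u)-\frac{\|u-u_0\|^2}{2\tau}\Big]. \tag{4}
$$

The deterministic routine $\mathrm{Attack}_i(z,u_0,\tau)$, given in Appendix A.1, returns a point whose value in this maximization is within a tolerance $\xi_i$ of the optimum.

**Instance-wise parameters.** Fix $m\in\{1,\dots,n\}$. Put $\lambda=1+\ln(1/\delta)$ and $\delta_i=1/(\lambda r_i)$. Call instance $i$ *active* if $i\ge\delta n$.

- An active instance is *stored* if $i\le m$ and $E_i>1$. Put $R_i=\lambda E_i+\lambda^2J_i$.
- Every other active instance is *replayed*. Let $L_i\ge0$ be the least integer with $4^{L_i}\ge E_i$, and put $R_i=3\lambda E_i2^{-L_i}$.

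Let $T=2^H$ be the least power of two that is at least $\delta^{-2}+\sum_iR_i$. Then $\lambda\le H$ and $L_i\le H$. Set

$$
\pi_i=R_i/T,\qquad \eta=1/(\delta T),\qquad \xi_i=\delta_i/H^2.
$$

**Checkpoint replay.** Arrange the dyadic intervals of $\{1,\dots,T\}$ in a binary tree. Let $z_I$ be the average of the models $z_t$ over $t\in I$. For a replayed instance $i$, every interval $I$ of depth at most $L_i$ receives an *anchor* $u_I$ and a step size $\tau_I$. At the root, $u_I=0$ and $\tau_I=1/\delta_i$. If $I$ has left half $I'$ and right half $I''$, then

$$
\begin{aligned}
u_{I'}&=u_I,&\tau_{I'}&=\tau_I/2,\\
u_{I''}&=\mathrm{Attack}_i(z_{I'},u_{I'},\tau_{I'}),\qquad&\tau_{I''}&=(1+1/H)\,\tau_I/2.
\end{aligned} \tag{5}
$$

Write $u_i^t$ and $\tau_i^t$ for the values at the depth-$L_i$ interval containing $t$. Let $w_i^t$ be the $y$-part of $u_i^t$, and put $w_i^t=0$ for stored instances.

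Anchors are never kept. They are rebuilt by descending from the root. This requires only the averages $z_{I'}$ over left siblings of intervals containing $t$. There are at most $H$ such checkpoints, and all instances share them.

**Algorithm 1 (ATCR).** Set $c_1=0$, and $x_i=0$ for each stored $i$. For $t=1,\dots,T$:

1. Put $\bar w^t=\frac1n\sum_{i\text{ active}}w_i^t$ and $z_t=\Pi_\Theta(c_t-\eta\bar w^t)$.
2. Draw active instance $i$ with probability $\pi_i$. With the remaining probability, draw nothing.
3. If $i$ is stored, query $\ell_i$ at $(z_t,x_i)$. Put $y=\nabla_\theta\ell_i$ and update $x_i\leftarrow\Pi_{\mathcal X}\big(x_i+\nabla_x\ell_i/(G_i\sqrt{R_i})\big)$.
4. If $i$ is replayed, rebuild $u_i^t$. Let $y$ be the $y$-part of $\mathrm{Attack}_i(z_t,u_i^t,\tau_i^t)$.
5. Put $g_t=\bar w^t+(y-w_i^t)/(n\pi_i)$, or $g_t=\bar w^t$ if nothing was drawn. Set $c_{t+1}=\Pi_\Theta(c_t-\eta g_t)$.

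Output $\bar z=\frac1T\sum_tz_t$.

To maintain $\bar w^t$, keep one partial sum for each depth $l$, taken over the instances with $L_i=l$. Recompute it whenever a new interval of depth $l$ begins.

**Theoretical Analysis of ATCR.** All proofs are in Appendix A. Norms are Euclidean unless stated otherwise, and $c,C$ denote positive absolute constants.

**Assumption 4.1.** On $\Theta\times\mathcal X$, each $\ell_i$ is convex in $\theta$ and concave in $x$. A query $(i,\theta,x)$ to a deterministic oracle returns $\ell_i(\theta,x)$, a subgradient $\nabla_\theta\ell_i$ of norm at most $1$, and a supergradient $\nabla_x\ell_i$ of norm at most $G_i$.

An *$M$-bit algorithm* has a state in $\{0,1\}^M$, initially zero. Each query is a function of the query number, the state and a random seed. The next state is a function of these and the answer. The output is a function of the final state and the seed. These functions are arbitrary and may depend on $n,p,d,\delta$ and the $G_i$. The seed does not count as memory.

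Let $Q(\delta,M)$ be the least number of queries with which such an algorithm finds $\hat\theta\in\Theta$ with $F(\hat\theta)-\min_\Theta F\le\delta$, with probability at least $2/3$, on every problem satisfying Assumption 4.1. Put $\Lambda=\log(npd(2+G_1)/\delta)$. Tildes hide powers of $\Lambda$.

**Lemma 4.1.** $\mathrm{Attack}_i(z,u_0,\tau)$ can be implemented with $\lceil2(\tau^{-1}+\tau G_i^2)/\xi_i\rceil$ queries while storing $O(p+d)$ numbers.

**Lemma 4.2.** For every replayed instance $i$ and every sequence $z_1,\dots,z_T\in\Theta$,

$$
f_i(\bar z)\le\frac1T\sum_{t=1}^TV_i(z_t;u_i^t,\tau_i^t)+\frac32\delta_i.
$$

**Theorem 4.1 (Upper bound).** For all dimensions, all profiles and all $m\in\{1,\dots,n\}$, ATCR gives

$$
Q\big(60\delta,\;C\Lambda^2(p+md)\big)\le C\Lambda^5\,\Gamma(m).
$$

**Comparison with All Other Algorithms.** The same quantity bounds every algorithm from below.

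**Theorem 4.2 (Lower bound).** Put $\Lambda_0=\log((2+G_1)/\delta)$. Suppose $p\ge C\delta^{-4}\Lambda_0$ and $d\ge C(1+G_1^2)\delta^{-2}\Lambda_0$. For all $m\in\{1,\dots,n\}$ and $M\le md/256$,

$$
Q(\delta/40,M)\ \ge\ c\max\Big\{\delta^{-2},\max_{\delta n\le k\le n}k\,\Gamma_k(m)\Big\}\ \ge\ \frac{c\,\Gamma(m)}{2+\ln(1/\delta)}.
$$

For $m=n$, the bound holds for every $M$.

Thus, once $M\ge C\Lambda^2(p+d)$, the complexity is $\Gamma(\min\{n,M/d\})$, up to logarithmic factors in queries and memory and a constant factor in $\delta$.

**Corollary 4.1 (Equal gradient norms).** Let $G_i=G$ for all $i$, $\delta\le1/80$ and $2\le n\le\delta^{-2}$, with dimensions as in Theorem 4.2. Put $E=1/(n\delta^2)$ and $J=G^2/\delta^2$. Then

$$
Q(\delta,M)=\begin{cases}\tilde\Theta\big(nE+nJ\big),&M\ge C\Lambda^2(p+nd),\\ \tilde\Theta\big(nE+n\sqrt E\,J\big),&C\Lambda^2(p+d)\le M\le nd/512.\end{cases}
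$$

For the upper bounds, apply Theorem 4.1 at accuracy $\delta/60$ with $m=n$ and $m=1$. For the lower bounds, apply Theorem 4.2 at accuracy $40\delta$ with $k=n$, taking $m=n$ and $m=n-1$.

So with equal gradient norms, a compressed table of perturbations using $o(nd)$ bits gains at most logarithmic factors, in the worst case, over storing no table.

**Long-Tailed Gradient Norms.** Huang et al. observe long-tailed gradient norms on real data. A sufficiently heavy tail changes the shape of the tradeoff. If $G_k=(n/k)^2$, $n\le1/\delta$ and $m\le n/2$, then (3) gives

$$
\Gamma(m)=\Theta\big(n^2\delta^{-2}+n\delta^{-3}/\sqrt m\big).
$$

Partial storage now helps polynomially, and it is optimal to spend it on the largest gradient norms.

**Comparison with the ATAS Bounds.** For equal gradient norms, Theorems 4.1 and 4.2 of [3] state an $O(T^{-1/2})$ rate that does not deteriorate with $n$. As printed, they omit the cost of updating each perturbation only $T/n$ times. To see this, take $\ell_i=\theta^2/2+\theta x+2x$ on $[-1,1]^2$, start at zero, and let $n\gg T^2$. With high probability no instance is drawn twice, so all their iterates are $O(T^{-1/2})$. But $F=\theta^2/2+\theta+2$, so the gap tends to $1/2$. We do not use those theorems.

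## 5 Conclusion

We determined the time–memory tradeoff of high-dimensional Lipschitz convex–concave AT for every gradient-norm profile. Over $E$ epochs, an instance costs $E$ attacks in standard AT, one attack if its perturbation is stored, and $\sqrt E$ attacks if it is not stored and the algorithm is optimal.

The results are worst-case and theoretical. They do not rule out compression that exploits the structure of natural images, and they do not address catastrophic overfitting in neural networks. ATCR also takes the bounds $G_i$ as input. Unlike [3], we assume no bound on smoothness. The tradeoff under a prescribed smoothness constant remains open.

## Appendix A: Proofs for Section 4

We use three properties of (4).

- $\Psi_i(z;u)$ is concave in $u$, being a minimum of concave functions. It is affine in $z$ with gradient $y$. Hence $V_i$ is convex in $z$.
- $\Psi_i(z;u)\le f_i(z)$ for $z\in\Theta$, by taking $\theta=z$.
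- Equality holds for some $u$ with $\|u\|^2\le2$. Take $x$ to maximize $\ell_i(z,\cdot)$, and take $y=\nabla_\theta\ell_i(z,x)$.

### A.1 Proof of Lemma 4.1

Drop the index $i$. Write $u_0=(y_0,x_0)$ and $v=(\theta,x)\in\Theta\times\mathcal X$. The function

$$
\rho(v)=-\langle y_0,\theta\rangle+\frac\tau2\|\theta-z\|^2+\frac1{2\tau}\|x-x_0\|^2
$$

is $1$-strongly convex in the norm $\|v\|_\tau^2=\tau\|\theta\|^2+\|x\|^2/\tau$. Every vector $(\nabla_\theta\ell,-\nabla_x\ell)$ has squared dual norm at most $B=\tau^{-1}+\tau G^2$.

Put $S=\lceil2B/\xi\rceil$, $a_s=s(s+1)/2$ and $q_0=0$. For $s=1,\dots,S$, define

$$
v_s=\arg\min_v\,(q_{s-1}+s\rho)(v),\qquad h_s=(\nabla_\theta\ell,-\nabla_x\ell)(v_s),\qquad q_s=q_{s-1}+s\big(\langle h_s,\cdot\rangle+\rho\big).
$$

Let $v^+=(\theta^+,x^+)$ minimize $q_S$, and put $(\bar\theta,\bar x)=a_S^{-1}\sum_ssv_s$. The routine returns

$$
\hat u=(\hat y,\bar x),\qquad \hat y=y_0+\tau(z-\theta^+).
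$$

Each minimization amounts to a projection onto $\Theta$ and one onto $\mathcal X$. Only the inputs and two running sums are stored.

Since $q_{s-1}+s\rho$ is $a_s$-strongly convex, every $v$ satisfies

$$
q_s(v)\ge q_s(v_s)+s\langle h_s,v-v_s\rangle+\frac{a_s}2\|v-v_s\|_\tau^2\ge q_s(v_s)-B.
$$

Thus $\min q_s\ge\min q_{s-1}+s(\langle h_s,v_s\rangle+\rho(v_s))-B$. Sum over $s$ and use $\min q_S\le q_S(v)-\frac{a_S}2\|v-v^+\|_\tau^2$. This gives

$$
\frac1{a_S}\sum_ss\big(\langle h_s,v_s-v\rangle+\rho(v_s)\big)-\rho(v)+\frac\tau2\|\theta-\theta^+\|^2\le\frac{2B}{S+1}\le\xi.
$$

By convexity and concavity, $\langle h_s,v_s-v\rangle\ge\ell(\theta_s,x)-\ell(\theta,x_s)$. Apply Jensen's inequality and the identity

$$
\frac\tau2\|z-\theta\|^2-\frac\tau2\|\theta-\theta^+\|^2=\langle\hat y-y_0,z-\theta\rangle-\frac{\|\hat y-y_0\|^2}{2\tau}.
$$

We obtain, for all $\theta$ and $x$,

$$
\ell(\bar\theta,x)+\langle y_0,z-\bar\theta\rangle+\frac\tau2\|z-\bar\theta\|^2-\frac{\|x-x_0\|^2}{2\tau}
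\le\ell(\theta,\bar x)+\langle\hat y,z-\theta\rangle-\frac{\|\hat u-u_0\|^2}{2\tau}+\xi.
$$

The left side equals $\max_y[\ell(\bar\theta,x)+\langle y,z-\bar\theta\rangle-\|(y,x)-u_0\|^2/(2\tau)]$. Its maximum over $x$ is therefore at least $V(z;u_0,\tau)$. Minimizing the right side over $\theta$ gives

$$
V(z;u_0,\tau)\le\Psi(z;\hat u)-\frac{\|\hat u-u_0\|^2}{2\tau}+\xi.\qquad\blacksquare
$$

### A.2 Proof of Lemma 4.2

Write $V_I=V_i(z_I;u_I,\tau_I)$. Fix an interval $I$ of depth less than $L_i$, and put $\tau=\tau_I/2$. Let $a$ be the exact maximizer defining $V_{I'}$. By strong concavity, every $u$ satisfies

$$
\Psi_i(z_{I'};u)-\frac{\|u-u_I\|^2}{2\tau}\le V_{I'}-\frac{\|u-a\|^2}{2\tau}. \tag{6}
$$

Taking $u=u_{I''}$ shows that $\|u_{I''}-a\|^2\le2\tau\xi_i$. Also,

$$
\|u-u_{I''}\|^2\le(1+1/H)\|u-a\|^2+(1+H)\|a-u_{I''}\|^2.
$$

Since $\tau_{I''}=(1+1/H)\tau$, it follows that

$$
\Psi_i(z_{I''};u)\le V_{I''}+\frac{\|u-u_{I''}\|^2}{2\tau_{I''}}\le V_{I''}+\frac{\|u-a\|^2}{2\tau}+H\xi_i. \tag{7}
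$$

Average (6) and (7). The terms involving $a$ cancel. Because $\Psi_i$ is affine in $z$, maximizing over $u$ yields

$$
V_I\le\tfrac12(V_{I'}+V_{I''})+\tfrac12H\xi_i.
$$

Iterating, $V_{\rm root}$ exceeds the average of $V_I$ over depth $L_i$ by at most $H^2\xi_i/2=\delta_i/2$. By convexity in $z$, that average is at most $\frac1T\sum_tV_i(z_t;u_i^t,\tau_i^t)$. Finally, the third property of (4) gives $f_i(\bar z)\le V_{\rm root}+\delta_i$. $\blacksquare$

### A.3 Proof of Theorem 4.1

**Accuracy.** Let $\theta^*$ minimize $F$. For each active $i$, let $y_i^t$ be the vector that Algorithm 1 would compute if it drew $i$ at time $t$. This vector is determined by the earlier draws. Put

$$
\kappa_i=\frac{\eta}{n\pi_i}=\frac{\delta_i\lambda E_i}{R_i}.
$$

We claim that

$$
\mathbb Ef_i(\bar z)-f_i(\theta^*)\le\frac1T\sum_t\mathbb E\Big[\langle y_i^t,z_t-\theta^*\rangle-\frac{\kappa_i}2\|y_i^t-w_i^t\|^2\Big]+\frac52\delta_i. \tag{8}
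$$

Suppose $i$ is replayed. For every $u=(y,x)$, the properties of (4) give $\Psi_i(z_t;u)\le f_i(\theta^*)+\langle y,z_t-\theta^*\rangle$. The guarantee of the attack therefore implies

$$
V_i(z_t;u_i^t,\tau_i^t)\le f_i(\theta^*)+\langle y_i^t,z_t-\theta^*\rangle-\frac{\|y_i^t-w_i^t\|^2}{2\tau_i^t}+\xi_i.
$$

Since $(1+1/H)^{L_i}\le3$, we have $1/\tau_i^t\ge\delta_i2^{L_i}/3=\kappa_i$. Lemma 4.2 now gives (8).

Suppose $i$ is stored. Let $x^t$ be its perturbation at time $t$, and put $h_t=\nabla_x\ell_i(z_t,x^t)$. Let $\hat h_t$ equal $h_t/\pi_i$ if $i$ is drawn, and zero otherwise. Step 3 is projected ascent along $\hat h_t$ with step $\alpha=\pi_i/(G_i\sqrt{R_i})$. Hence

$$
\mathbb E\max_{x\in\mathcal X}\sum_t\langle\hat h_t,x-x^t\rangle\le\frac1{2\alpha}+\frac{\alpha TG_i^2}{2\pi_i}=\frac{TG_i}{\sqrt{R_i}}.
$$

The vectors $h_t-\hat h_t$ are martingale differences, so

$$
\mathbb E\max_{x\in\mathcal X}\sum_t\langle h_t-\hat h_t,x-x^t\rangle\le\mathbb E\Big\|\sum_t(h_t-\hat h_t)\Big\|\le\frac{TG_i}{\sqrt{R_i}}.
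$$

As $G_i/\sqrt{R_i}\le\delta_i$, convexity and concavity give

$$
\mathbb Ef_i(\bar z)\le\frac1T\sum_t\mathbb E\,\ell_i(z_t,x^t)+2\delta_i\le f_i(\theta^*)+\frac1T\sum_t\mathbb E\langle y_i^t,z_t-\theta^*\rangle+2\delta_i.
$$

Here $w_i^t=0$, $\|y_i^t\|\le1$ and $\kappa_i\le\delta_i$, so (8) follows.

The two projections in Algorithm 1 satisfy

$$
\begin{aligned}
2\eta\langle g_t,c_{t+1}-\theta^*\rangle&\le\|c_t-\theta^*\|^2-\|c_{t+1}-\theta^*\|^2-\|c_{t+1}-c_t\|^2,\\
2\eta\langle\bar w^t,z_t-c_{t+1}\rangle&\le\|c_{t+1}-c_t\|^2-\|z_t-c_{t+1}\|^2.
\end{aligned}
$$

Add these to $2\eta\langle g_t-\bar w^t,z_t-c_{t+1}\rangle\le\eta^2\|g_t-\bar w^t\|^2+\|z_t-c_{t+1}\|^2$, and sum over $t$. The result is

$$
\frac1T\sum_t\Big[\langle g_t,z_t-\theta^*\rangle-\frac\eta2\|g_t-\bar w^t\|^2\Big]\le\frac1{2\eta T}=\frac\delta2. \tag{9}
$$

Given the past, the bracket in (9) has expectation equal to $1/n$ times the sum, over active $i$, of the brackets in (8). Moreover,

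$$
\frac1n\sum_{i\ge\delta n}\delta_i=\frac\delta\lambda\sum_{\delta n\le i\le n}\frac1i\le\delta.
$$

There are fewer than $\delta n$ inactive instances, and each $f_i$ varies by at most $2$ on $\Theta$. Therefore

$$
\mathbb EF(\bar z)-F(\theta^*)\le\tfrac12\delta+\tfrac52\delta+2\delta=5\delta.
$$

**Queries.** A step size at depth $l$ lies between $2^{-l}/\delta_i$ and $3\cdot2^{-l}/\delta_i$. By Lemma 4.1, an attack with that step size costs $O(H^4(2^l+2^{-l}J_i))$. Rebuilding an anchor uses at most one attack per depth. Rebuilding it and then attacking from it thus costs $O(H^4(2^{L_i}+J_i))$.

In expectation, this cost is incurred at most $R_i+2^{L_i}-1$ times, including the updates of $\bar w^t$. The first interval needs no update, since its anchor is zero.

If $E_i\le1$, then $L_i=0$ and the total is $O(H^5(E_i+E_iJ_i))$. If $E_i>1$, then $\sqrt{E_i}\le2^{L_i}\le2\sqrt{E_i}$ and the total is $O(H^5(E_i+\sqrt{E_i}J_i))$. A stored instance costs $R_i=O(H^2(E_i+J_i))$. Since $\sum_iE_i\le\delta^{-2}$ and $H=O(\Lambda)$, the expected number of queries is $O(\Lambda^5\Gamma(m))$.

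**Memory and precision.** The checkpoints, partial sums, stored perturbations and workspace comprise $O(Hp+md)$ numbers. An attack changes $y$ by at most $2\tau$ in norm. Hence all these numbers have size $2^{O(\Lambda)}$, as do $\tau$, $1/\tau$, $1/\xi_i$, $1/\eta$ and $1/\alpha$.

Round oracle gradients, stored iterates, summands of averages and attack outputs toward zero, to $C\Lambda$ binary places. This preserves feasibility and the gradient bounds. The sums and dyadic averages of the rounded vectors are then exact with $O(\Lambda)$ bits per entry. The query points $v_s$ are functions of stored quantities and need not be stored themselves. The rounded attack is still deterministic, so replay always produces the same anchors.

Each inequality affected by rounding changes by at most $2^{O(\Lambda)}2^{-C\Lambda}$. For large $C$, the expected error is thus at most $6\delta$, and the memory is $O(\Lambda^2(p+md))$ bits.

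Finally, stop the algorithm if it exceeds ten times the bound on its expected number of queries. By Markov's inequality, it finishes with error at most $60\delta$ with probability at least $4/5$. $\blacksquare$

### A.4 Proof of Theorem 4.2

We first treat $N$ instances with a common gradient bound.

**Proposition A.1.** Let $N,K\ge1$ and $J\ge4$ be integers, with $N\ge2$ or $K=1$. Let $r\ge K\sqrt N$, $p\ge CN^2K^4\log(NKJ)$ and $d\ge C(J\log J+\log K)$. There is a distribution over $N$-instance problems satisfying Assumption 4.1 with $G_i=3\sqrt J/r$ such that the following holds. If $M\le Nd/256$ or $K=1$, every $M$-bit algorithm making at most $K\lfloor NJ/4\rfloor$ queries has error at least $1/(16r)$ with probability at least $4/5$.

The construction has $K$ levels of hidden directions, with one direction per instance on each level. An instance reveals its next direction only under a strong attack. The following level stays hidden until more than half of the current level is known.

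**The chain.** Index the coordinates of $\zeta\in\mathbb R^{NK}$ by $e=(j,k)\in[N]\times[K]$. For $k\in[K]$ and $U\subseteq[N]$, put

$$
S(k,U)=\{(j,l):l<k\}\cup(U\times\{k\}).
$$

Let $\mathcal C$ be the convex hull of all indicator vectors $\mathbf 1_{S(k,U)}$. Let $\mathcal C_i\subseteq\mathcal C$ be the convex hull of the all-ones vector $\mathbf 1$ and those $\mathbf 1_{S(k,U)}$ with $i\in U$ and $|U|\le N/2$.

Put $\gamma=1/(20K)$ and $\omega_{i,(j,k)}=\mathbb 1[j=i]+1/N$. Each level has total weight $2$. Define

$$
A_i(\zeta)=\min_{a\in\mathcal C_i}\sum_e\omega_{i,e}\big(|\zeta_e-a_e|-\gamma\big)_+,
$$

and define $W_i$ in the same way with $\mathcal C$ in place of $\mathcal C_i$. Both functions are convex. Their subgradients have norm at most $\|\omega_i\|\le2\sqrt K$. Let $P_S$ set the coordinates outside $S$ to zero.

**Lemma A.1.**

1. $0\le A_i-W_i\le2$ everywhere.
2. Let $S=S(k,U)$, and suppose $|\zeta_e|<\gamma$ for all $e\notin S$. Then $W_i$ has the same value and subdifferential at $\zeta$ as at $P_S\zeta$, and these subgradients vanish outside $S$. The same holds for $A_i$ if $i\in U$ and $|U|\le N/2$.
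3. $A_i(\mathbf 1)=0$. If $|\zeta_{j,K}|<\gamma$ for at least $N/2$ indices $j$, then $\frac1N\sum_iA_i(\zeta)\ge1/8$.

*Proof.* (1) The first inequality follows from $\mathcal C_i\subseteq\mathcal C$. Since $N\ge2$ or $K=1$, each $\mathbf 1_{S(k,\{i\})}$ belongs to $\mathcal C_i$. It differs from $\mathbf 1_{S(k,U)}$ only on level $k$. Taking convex combinations, every point of $\mathcal C$ is within weighted $L_1$ distance $2$ of $\mathcal C_i$.

(2) The intersection $S(k',U')\cap S(k,U)$ equals $S(k',U')$ if $k'<k$, equals $S(k,U\cap U')$ if $k'=k$, and equals $S(k,U)$ if $k'>k$. Hence $P_S\mathcal C\subseteq\mathcal C$. Under the additional conditions, also $P_S\mathcal C_i\subseteq\mathcal C_i$.

Consider the open set where $|\zeta_e|<\gamma$ for all $e\notin S$. There, replacing $a$ by $P_Sa$ removes all terms outside $S$ and leaves the others unchanged. On this set, the function therefore depends only on the coordinates in $S$.

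(3) The first claim holds because $\mathbf 1\in\mathcal C_i$. For the second, clip $\zeta$ to $[0,1]^{NK}$, which does not increase $A_i$. Let $\mu_k$ be the mean of level $k$, so that $\mu_K\le1/2+\gamma\le11/20$. Consider the affine function

$$
D_i(\zeta)=1-\zeta_{i,1}+\sum_{k<K}\big(2\mu_k-\zeta_{i,k}-\zeta_{i,k+1}\big).
$$

It vanishes at $\mathbf 1$. At any other generator $\mathbf 1_{S(k,U)}$ of $\mathcal C_i$, we have $\zeta_{i,1}=1$, and the only summand that can be nonzero is $2|U|/N-1\le0$. Thus $D_i\le0$ on $\mathcal C_i$.

The coefficient of $\zeta_e$ in $D_i$ is at most $2\omega_{i,e}$ in absolute value. Comparing $\zeta$ with the minimizer defining $A_i(\zeta)$ gives

$$
D_i(\zeta)\le2A_i(\zeta)+4K\gamma=2A_i(\zeta)+\tfrac15.
$$

The average of the $D_i(\zeta)$ telescopes to $1-\mu_K\ge9/20$, which proves the claim. $\blacksquare$

**The losses.** Split $\theta$ into $NK$ blocks $\theta_e$ of length $q=\lfloor p/(NK)\rfloor$. Split $x$ into $J$ blocks $x_\beta$ of length $h=\lfloor d/J\rfloor$. Ignore leftover coordinates. Draw independent uniform *directions* $b_e\in\{\pm q^{-1/2}\}^q$ and *keys* $\sigma_{i,\beta}\in\{\pm1\}^h$. Put

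$$
\zeta_e(\theta)=\sqrt{NK}\,\langle b_e,\theta_e\rangle,\qquad
\varphi_i(x)=\min_{\beta\in[J]}\Big(\frac{2\sqrt d}h\langle\sigma_{i,\beta},x_\beta\rangle-1\Big).
$$

The function $\varphi_i$ is concave, with maximum $1$ on $\mathcal X$. With $A_i$ and $W_i$ evaluated at $\zeta(\theta)$, define

$$
\ell_i(\theta,x)=\frac1{2r}\Big[W_i+\min\big\{2\varphi_i(x),\,(A_i-W_i)\varphi_i(x)\big\}\Big].
$$

By Lemma A.1(1), this is concave in $x$, and

$$
2r\,\ell_i=\begin{cases}W_i+2\varphi_i,&\varphi_i\le0,\\ (1-\varphi_i)W_i+\varphi_iA_i,&\varphi_i>0.\end{cases} \tag{10}
$$

So $\ell_i$ is also convex in $\theta$, and $f_i=A_i/(2r)\ge0$. The unit vector with blocks $b_e/\sqrt{NK}$ has $\zeta=\mathbf 1$. Hence $\min F=0$.

The oracle differentiates the applicable line of (10). It uses the minimum-norm subgradients of $A_i$ and $W_i$, and the first minimizing index $\beta$ in $\varphi_i$. Since $Jh\ge d/2$,

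$$
\|\nabla_\theta\ell_i\|\le\frac{2\sqrt K\sqrt{NK}}{2r}\le1,\qquad
\|\nabla_x\ell_i\|\le\frac{2\sqrt{d/h}}r\le\frac{3\sqrt J}r.
$$

We say that a query $(i,\theta,x)$ *opens* instance $i$ if $\varphi_i(x)>0$. Otherwise its answer does not involve $A_i$.

**Proof of Proposition A.1.** It suffices to fix the seed and treat a deterministic algorithm. Assume it makes exactly $K$ *periods* of $P=\lfloor NJ/4\rfloor$ queries each.

*Step 1. With probability at least $9/10$, every period opens at most $N/2$ instances.*

Condition on the directions. An answer then depends on the keys only through the minimizing index $\beta$ and the key $\sigma_{i,\beta}$.

Fix a period, a starting state, a sequence $(\beta_1,\dots,\beta_P)\in[J]^P$, and a set of more than $N/2$ query positions. Simulate the period from that state, answering its $t$-th query as if $\beta_t$ were the minimizing index. This simulation reads at most $P$ keys. Given what it reads, all its queries are fixed, and the unread keys remain independent and uniform.

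Suppose the queries at the chosen positions go to distinct instances. These instances have at least $NJ/2-P\ge NJ/4$ unread keys. For all of the chosen queries to open their instances, each such key must satisfy $\langle\sigma_{i,\beta},\sqrt d\,x_\beta\rangle>h/2$. The entries of $\sqrt d\,x_\beta$ lie in $[-1,1]$, so Hoeffding's inequality bounds this probability by $e^{-h/8}$ for each key. The joint probability is at most $e^{-NJh/32}$.

The true period coincides with one of these simulations. There are at most $(2J)^P$ choices of indices and positions. Since $h\ge16\ln(2J)$, this number is at most $e^{NJh/64}$. A union bound over these choices, the states and the periods bounds the failure probability by

$$
K\,2^Me^{-NJh/64}\le K\,2^Me^{-Nd/128}\le Ke^{-Nd/256}\le\tfrac1{10}.
$$

If $K=1$, there is only one starting state, so the factor $2^M$ is absent.

*Step 2. Each period reveals at most one level.*

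Now condition on the keys instead. For a query $t$ in period $k$, let $U_t$ be the set of instances opened in that period up to and including query $t$. Put $S_t=S(k,U_t)$. These sets increase with $t$.

Consider a modified run. In it, the oracle evaluates $A_i$, $W_i$ and their subgradients at $P_{S_t}\zeta(\theta_t)$, and sets subgradient coordinates outside $S_t$ to zero. Its $t$-th answer uses only the directions indexed by $S_t$.

Given the directions used earlier, $\theta_t$ and $S_t$ are fixed, and each $b_e$ with $e\notin S_t$ is still uniform. For such $e$, Hoeffding's inequality gives

$$
\Pr\big[|\zeta_e(\theta_t)|\ge\gamma\big]\le2\exp\Big(-\frac{q\gamma^2}{2NK}\Big)=2\exp\Big(-\frac q{800NK^3}\Big).
$$

The same bound applies to the output, with the final set $S_{KP}$. There are at most $(KP+1)NK$ such events. By the assumption on $p$, none occurs with probability at least $9/10$.

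With probability at least $4/5$, this holds together with the conclusion of Step 1 for the true run. The two runs then coincide, by induction on $t$. Indeed, suppose they agree before query $t$. They make the same query and have the same set $U_t$, with $|U_t|\le N/2$. If the query does not open its instance $i$, the answer involves only $W_i$ and $\varphi_i$. If it does, then $i\in U_t$. In both cases, Lemma A.1(2) shows that the answers agree.

The output therefore has $|\zeta_{j,K}|<\gamma$ for all $j\notin U_{KP}$, and there are at least $N/2$ such indices. By Lemma A.1(3), its error is at least $1/(16r)$. $\blacksquare$

**General profiles.** Randomized minimization of a $1$-Lipschitz convex function on the unit ball, to accuracy $\delta/40$ with probability $2/3$, needs $\Omega(\delta^{-2})$ first-order queries, already in dimension $O(\delta^{-2})$ [21, Theorem 3]. Taking every $\ell_i$ to be that function proves the bound $c\delta^{-2}$.

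Fix $k$ with $\delta n\le k\le n$, so that $1\le r_k\le1/\delta$. If $J_k<36$, then $k\Gamma_k(m)\le36r_k^2\le36\delta^{-2}$, and the preceding bound suffices. Otherwise apply Proposition A.1 with $r=r_k$, $J=\lfloor J_k/9\rfloor$ and

$$
(N,K)=\begin{cases}\big(\min\{k,\lfloor r_k^2\rfloor\},\,1\big),&k\le m\text{ or }E_k<1,\\ \big(k,\,\lfloor\sqrt{E_k}\rfloor\big),&k>m\text{ and }E_k\ge1.\end{cases}
$$

In both cases $K\sqrt N\le r_k$ and $3\sqrt J/r_k\le G_k$. The dimension conditions follow from $N^2K^4\le\delta^{-4}$ and $J\le G_1^2\delta^{-2}$. In the second case $N\ge2$ and $M\le Nd/256$. The first case places no restriction on $M$, and it is the only case when $m=n$.

Assign each of the $N$ hard losses to $\lfloor k/N\rfloor$ of the first $k$ instances, and give all remaining instances the zero loss. This respects the profile, because $G_i\ge G_k$ for $i\le k$. A query to the new problem is simulated by at most one query to the old one. The objective is multiplied by at least $k/(2n)$, so the error in Proposition A.1 becomes at least

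$$
\frac k{2n}\cdot\frac1{16r_k}=\frac\delta{32}>\frac\delta{40}.
$$

Hence $Q(\delta/40,M)\ge K\lfloor NJ/4\rfloor\ge c\,k\,\Gamma_k(m)$.

The second inequality of Theorem 4.2 follows from $\sum_{\delta n\le k\le n}1/k\le1+\ln(1/\delta)$. $\blacksquare$
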